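# Approximate Solution Sets and the Chou–Penot Criterion for Uniform Openness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shortened, self-contained proof is given of the criterion of Chou and Penot for uniform openness of a sequentially closed multifunction between quasi-uniform spaces. Their convergence assumption in the range space is taken, as in their proof, to cover sequences starting at any index; under the narrower reading the statement is false. The method is still successive approximation. We also show that, over ZF, the criterion is equivalent to the principle of dependent choices.

**Mathematics Subject Classification (2020):** 54C60, 47H04, 54E15, 03E25.

**Key words:** Dependent choices, multifunctions, products of relations, quasi-uniform spaces, uniform openness.

Many open mapping theorems rest on one mechanism, which goes back to Banach and Schauder: if approximate solutions can always be improved by small corrections, then an exact solution lies nearby. Chou and Penot [3, Theorem 2.2] gave it a form in which distances are replaced by two sequences of relations. Theirs is the only proof in that generality known to us. In the metric setting the closest results are the induction theorems of Pták [7] and Khanh [5], and the concise version of Khanh, Kruger and Thao [6, Lemma 2.1 and Theorem 2.3].

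We borrow from these works the idea of fixing the target point and considering its sets of approximate solutions. The theorem of [3] then follows from a single inclusion between relations, proved in a few lines by a recursion in the source space alone. The inclusion requires no finite products, reflexivity or uniform structure, and it gives the basic metric estimate of [3] directly.

The gain is modest. We streamline the argument of [3] but do not replace its idea, and in metric spaces we claim no improvement on [6]. Section 1 fixes the definitions and Section 2 contains the proof. Section 3, which the proof does not use, shows what any other proof must retain: none of the assumptions of Theorem 2.1 can be deleted, and dependent choices cannot be avoided.

## 1. Chains and Shrinking Sequences of Relations

A multifunction $F\colon X\rightrightarrows Y$ is regarded as a subset of $X\times Y$, and $F(A)=\bigcup_{x\in A}F(x)$. It is *sequentially closed* if $y_n\in F(x_n)$, $x_n\to x$ and $y_n\to y$ imply $y\in F(x)$. Limits need not be unique. In a metric space, $U_r$ denotes the relation $d(x,x')<r$.

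A *quasi-uniformity* $\mathcal U_X$ on $X$ is a filter of reflexive relations, each member of which contains $V\circ V$ for some member $V$. The sets $U(x)$, $U\in\mathcal U_X$, form a base of neighborhoods of $x$. A multifunction $F$ between quasi-uniform spaces is *uniformly open* if

$$\forall U\in\mathcal U_X\ \ \exists V\in\mathcal U_Y\ \ \forall a\in X:\qquad V(F(a))\subset F(U(a)).$$

1.1. DEFINITION. Let $(R_n)_{n\ge0}$ be relations on a topological space $X$. An *$i$-chain* is a sequence $(x_n)_{n\ge i}$ with $x_{n+1}\in R_n(x_n)$ for all $n\ge i$. We denote by $P_i(a)$ the set of all limits of $i$-chains with $x_i=a$.

Thus $P_i$ is the product $\prod_{n\ge i}R_n$ of [3]. There the product $\prod_{n\geq 0} R_n$ is called *convergent* when every $0$-chain converges and every $U\in\mathcal U_X$ contains $P_i$ for all large $i$.

1.2. DEFINITION. A sequence $(S_n)_{n\ge0}$ of relations on a topological space $Y$ *shrinks at* $y\in Y$ if, for each $i$, every sequence $(y_n)_{n\ge i}$ with $y\in S_n(y_n)$ for all $n\ge i$ converges to $y$.

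1.3. *Remark.* Assumption (c) of [3, Theorem 2.2] does not mention a starting index, but the proof there applies it to a sequence defined only for $n\ge i$. This is the reading in Definition 1.2.

If $y\in S_n(Y)$ for every $n$, for instance when the $S_n$ are reflexive, it is equivalent to consider only $i=0$, since the missing terms can be filled in. In general, considering only $i=0$ makes the theorem false. Take $X=Y=\mathbb R$ and $F=\{(0,0)\}$, let every $R_n$ be the diagonal, and set $S_0=\emptyset$ and $S_n=\mathbb R^2$ for $n\ge1$. The condition for $i=0$ is vacuous and the other assumptions hold, but $F$ is not open at $(0,0)$.

## 2. The Openness Theorem

2.1. THEOREM (Chou and Penot [3]). *Let $F\colon X\rightrightarrows Y$ be a sequentially closed multifunction between quasi-uniform spaces. Let $(R_n)$ and $(S_n)$ be relations on $X$ and on $Y$ for which*

(a) *$S_n(F(x))\subset S_{n+1}\big(F(R_n(x))\big)$ for all $x\in X$ and all $n$;*

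(b₁) *for each $i$, every $i$-chain converges;*

(b₂) *every $U\in\mathcal U_X$ contains $P_i$ for all large $i$;*

(c) *$(S_n)$ shrinks at every point of $Y$;*

(d) *$S_i\in\mathcal U_Y$ for infinitely many $i$.*

*Then $F$ is uniformly open, and for all $a\in X$ and all $i$,*

$$S_i(F(a))\subset F(P_i(a)).\tag{1}$$

*Proof.* Fix $y\in S_i(F(a))$ and set

$$A_n=\{x\in X: y\in S_n(F(x))\}.$$

Then $a\in A_i$ and, by (a), $R_n(x)$ meets $A_{n+1}$ whenever $x\in A_n$. Hence there is an $i$-chain with $x_i=a$ and $x_n\in A_n$ for all $n\ge i$. By (b₁) it has a limit $\bar x\in P_i(a)$. Choose $y_n\in F(x_n)$ with $y\in S_n(y_n)$. Then $y_n\to y$ by (c), so $y\in F(\bar x)$ by sequential closedness. This proves (1).

Given $U\in\mathcal U_X$, (b₂) and (d) provide $i$ with $P_i\subset U$ and $S_i\in\mathcal U_Y$. By (1) we may take $V=S_i$. □

2.2. *Remarks.* (i) The theorem contains [3, Theorem 2.2], read as in Remark 1.3. In place of (b₁) and (b₂), it is assumed there that $\prod R_n$ is convergent and that each $R_n$ is reflexive. Then (b₂) holds by definition. So does (b₁), since an $i$-chain becomes a $0$-chain on repeating its first term.

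(ii) The proof of (1) is valid in arbitrary topological spaces. It uses neither (b₂) nor (d), and it uses (c) only at the point $y$. Hence, even if the condition of Definition 1.2 is assumed only for $i=0$, one obtains

$$S_i(F(a))\cap\bigcap_{n\ge0}S_n(Y)\subset F(P_i(a)).$$

(iii) The induction in [3] constructs points of $X\times Y$ and also locates each iterate in a finite product $R_{n-1}\circ\dots\circ R_0(a)$. Here the only property carried along the chain is $x_n\in A_n$, and the points $y_n$ play no part in the recursion.

The following estimate is obtained in [3] by going back into the proof of the theorem. It can now be read off from (1).

2.3. COROLLARY [3]. *Let $F\colon X\rightrightarrows Y$ be a multifunction between metric spaces. Assume that $F$ is closed and $X$ is complete, or that $F$ is complete. Let $r_n,t_n>0$ satisfy $\sum r_n<\infty$, $t_n\to0$ and*

$$U_{t_n}(F(x))\subset U_{t_{n+1}}\big(F(U_{r_n}(x))\big)\qquad(x\in X,\ n\ge0).$$

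*Then $F$ is uniformly open and, with $q_i=\sum_{n\ge i}r_n$,*

$$U_{t_i}(F(x))\subset F(U_{q_i}(x))\qquad(x\in X,\ i\ge0).$$

*Proof.* As in [3], we may suppose that $X$ is complete, because a complete graph remains closed when $X$ is replaced by its completion. Take $R_n=U_{r_n}$ and $S_n=U_{t_n}$. An $i$-chain has total length less than $q_i$, so it converges, and $P_i\subset U_{q_i}$. Since $q_i\to0$ and $t_n\to0$, Theorem 2.1 applies. □

## 3. Necessity of the Assumptions and of Dependent Choices

The proof of Theorem 2.1 invokes each of its six assumptions, counting closedness, exactly once. None of them can be deleted.

3.1. EXAMPLES. Subsets of $\mathbb R$ carry the usual metric. In each case below $F$ is not uniformly open.

(i) Let $X=Y=\mathbb R$ and $F=\{(0,0)\}$, and let every $R_n$ be the diagonal. If $S_n=U_{2^{-n}}$, only (a) fails. If $S_n=\mathbb R^2$, only (c) fails. If $S_n$ is the diagonal, only (d) fails.

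(ii) Let $Y=\mathbb R$ and $F=\{(q,q):q\in\mathbb Q\}$, and let $R_n$ and $S_n$ be the relation $U_{2^{-n}}$ in their respective spaces. Then (a) holds by density of $\mathbb Q$, and $P_i\subset U_{2^{1-i}}$. If $X=\mathbb R$, only closedness fails. If $X=\mathbb Q$, only (b₁) fails.

(iii) Let $X=Y=[1,\infty)$ and let $F$ be the square root, an example mentioned in [3]. It is not uniformly open because its inverse is not uniformly continuous. Put $S_n=U_{2^{-n}}$ and $R_n=F^{-1}\circ S_n\circ F$. Then $F\circ R_n=S_n\circ F$, which gives (a). Along a chain, $(\sqrt{x_n})$ is a Cauchy sequence, which gives (b₁). Only (b₂) fails.

The remaining ingredient of the proof is the recursive choice of the $x_n$. The *principle of dependent choices* (DC) states that if $\rho$ is a relation on a set $E$ with $\rho(e)\ne\emptyset$ for all $e\in E$, then every $e_0\in E$ begins an infinite sequence with $e_{k+1}\in\rho(e_k)$ for all $k$.

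Over ZF, this principle is equivalent to the Baire category theorem for complete metric spaces [1] and to Ekeland's variational principle (see [2] and [8, Section 5]). The device used below, a metric on the set of paths of $\rho$, comes from that line of work.

3.2. PROPOSITION. *Over* ZF, *Theorem 2.1 is equivalent to* DC. *Its conclusion of uniform openness implies* DC *even when $X$ and $Y$ are required to be ultrametric, $F$ to be single-valued and nonexpansive, and all $R_n$ and $S_n$ to be equivalence relations.*

*Proof.* In the proof of Theorem 2.1, the chain is obtained by applying DC to the set of pairs $(n,x)$ with $n\ge i$ and $x\in A_n$. The points $y_n$ are obtained by countable choice, a consequence of DC (see [8, Section 2]). No other choice principle is used.

Conversely, let $E$, $\rho$ and $e_0$ be as in DC. Let $X$ consist of the empty sequence and of all finite or infinite sequences which begin with $e_0$ and satisfy $e_{k+1}\in\rho(e_k)$ for consecutive terms. Each finite member of $X$ can be prolonged by one term. By ordinary induction, $X$ has members of every finite length.

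Let $Y=\mathbb N\cup\{\infty\}$ and let $F(s)$ be the length of $s$. We must show that $\infty\in F(X)$. Write $s|n$ for the initial segment of $s$ of length $\min(F(s),n)$, and set

$$R_n=\{(s,t): s|n=t|n\},\qquad S_n=\{(p,q):\min(p,n)=\min(q,n)\}.$$

Each family is a decreasing sequence of equivalence relations which starts with the full relation and has the diagonal as its intersection. Each therefore defines an ultrametric for which its $n$th member is the relation $d\le2^{-n}$. The map $F$ is nonexpansive, hence sequentially closed, and (c) and (d) hold.

We check (a) at $s\in X$. If $F(s)<n$, then $S_n(F(s))=\{F(s)\}$, and the inclusion follows from reflexivity. If $F(s)\ge n$, then

$$S_n(F(s))=\{q\in Y:q\ge n\}=S_{n+1}(n)\cup S_{n+1}(n+1).$$

Both $n$ and $n+1$ belong to $F(R_n(s))$, since $R_n(s)$ contains $s|n$ and its prolongations by one term. This gives (a).

If $(x_n)_{n\ge i}$ is a chain, then $x_m|n=x_n|n$ for $m\ge n\ge i$. So the segments $x_n|n$ are nested, and their union is an element $x\in X$ with $x|n=x_n|n$ for all $n\ge i$. Thus $x$ is the unique limit of the chain, and $x\in R_i(x_i)$. This gives (b₁) and $P_i\subset R_i$, hence (b₂).

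None of these verifications uses choice. Uniform openness, applied with $U=X\times X$, now yields $n$ such that $S_n(F(s))\subset F(X)$ for every $s\in X$. Taking $s$ of length $n$, we get $\infty\in S_n(n)\subset F(X)$. □

3.3. *Remark.* By a theorem of Jensen, if ZF is consistent, then DC is not provable from ZF and countable choice (see [4, Theorem 8.12]). In that case the criterion has no proof which uses only ZF and countably many independent choices. This restricts the ingredients of a proof, but it is not a lower bound on its length.
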